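\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Two statistics for the extremes]{Two statistics are enough to characterize the univariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Extreme value theory, domain of attraction, order statistics, empirical characterization, regular variation.}

\begin{abstract}
Consider independent observations from a distribution function $F$ with $F(1)=0$. G.~S.~Lo showed that membership of $F$ in the extremal domain of attraction is equivalent to the convergence of a family of nine statistics. We give a short proof of this theorem. The first statistic turns out to estimate a truncated form of the ratio in Karamata's theorem, written for the square of the mean excess function, and a differential inequality removes the truncation. The converse half of the proof uses only the first two statistics, which confirms a conjecture of Lo.
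\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be independent copies of a random variable whose distribution function ($df$) $F$ satisfies $F(1)=0$. The variables $Y_i=\log X_i$ have the $df$ $G(y)=F(e^y)$, with upper endpoint $y_0\le+\infty$. The order statistics of $Y_1,\dots,Y_n$ are written $Y_{1,n}\le\dots\le Y_{n,n}$.

One writes $F\in D(M)$, for a nondegenerate $df$ $M$, when $F^n(a_nx+b_n)\to M(x)$ weakly for some $a_n>0$ and $b_n\in\mathbb R$. Up to location and scale, $M$ is then one of the laws
\[
H_\xi(x)=\exp\bigl(-(1+\xi x)^{-1/\xi}\bigr),\qquad 1+\xi x>0 .
\]
The value $\xi=0$, understood as a limit, gives the Gumbel law $\Lambda$. For $\gamma>0$, the values $\xi=1/\gamma$ and $\xi=-1/\gamma$ give the Fr\'echet law $\phi_\gamma$ and the Weibull law $\psi_\gamma$. The union of the domains $D(H_\xi)$ is denoted by $\Gamma$. See \cite{dehaan,dhf} for the general theory.

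Many statistics are known to converge when $F\in\Gamma$, among them those of Hill \cite{hill} and of Dekkers, Einmahl and de Haan \cite{deh}. Our subject is the theorem of Lo \cite{lo}, in which convergence is also sufficient for $F\in\Gamma$. Section \ref{sec2} recalls the problem. The results are stated in Section \ref{sec3}, proved in Section \ref{sec4} and discussed in Section \ref{sec5}. Section \ref{sec6} contains the two lemmas that we need.

\section{The problem and its background}\label{sec2}

Denote the upper spacings by $\Delta_j=Y_{n-j+1,n}-Y_{n-j,n}$ and the integer part of $x$ by $[x]$. The model result is due to Mason \cite{mason}. We recall it for motivation and shall not use it.

\begin{theorem}
Let $\gamma>0$. Then $F\in D(\phi_\gamma)$ if and only if Hill's statistic $k^{-1}\sum_{j\le k}j\Delta_j$, with $k=[n^\alpha]$, tends to $1/\gamma$ almost surely for some $0<\alpha<1$.
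\end{theorem}

Lo asked for a vector of statistics that does the same for the whole of $\Gamma$. His answer is a family of nine statistics (\cite[Theorems 2 and 3]{lo}; see also \cite{lo2}). His proof of sufficiency goes through de Haan's criterion on the first two excess moments \cite[Theorems 2.5.6 and 2.6.1]{dehaan}. Two of the statistics estimate truncated versions of the quantities in that criterion. The others serve mainly to control the sampling error and the truncation, and Lo conjectured that the first two suffice \cite[Remark 1 and Section 5.1]{lo}.

Both kinds of control can be had for free. The sampling error is a factor tending to one, whatever $F$ may be. The truncation is negligible as soon as the first statistic has a limit in $(0,\sqrt2)$. What remains is Karamata's theorem, which treats the three domains together.

\section{The characterization}\label{sec3}

For integers $1\le\ell<k<n$, put
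\[
T_n(2,k,\ell)=\frac1k\sum_{\ell<j\le k}j\Delta_j,\qquad
A_n(1,k,\ell)=\frac1{2k}\sum_{\ell<i,j\le k}\min(i,j)\,\Delta_i\Delta_j .
\]
From now on we fix $0<\beta<\alpha<1$ and $\nu>0$, and for large $n$ we take
\[
k=[n^\alpha],\qquad \ell=[n^\beta],\qquad x_n=Y_{n-k,n},\qquad z_n=Y_{n-\ell,n}.
\]
Lo's nine statistics are
\begin{align*}
T_n(1)&=\frac{T_n(2,k,\ell)}{A_n(1,k,\ell)^{1/2}},&
T_n(2)&=T_n(2,k,\ell),&
T_n(3)&=\frac{z_n-x_n}{n^{\nu}\,T_n(2)},\\
T_n(4)&=Y_{n,n},&
T_n(5)&=T_n(2,\ell,1),&
T_n(6)&=\frac{T_n(2,\ell,1)}{z_n-x_n},\\
T_n(7)&=\frac{A_n(1,\ell,1)}{(z_n-x_n)^2},&
T_n(8)&=\frac{n^{-\nu}}{z_n-x_n},&
T_n(9)&=\frac{y_0-z_n}{y_0-x_n}.
\end{align*}
The last one is defined when $y_0<+\infty$. A statistic whose denominator vanishes is set equal to $0$. To each $F\in\Gamma$ we attach the point
\[
(c,d)=\begin{cases}
(1,0)&\text{if }F\in D(\Lambda),\\
(1,1/\gamma)&\text{if }F\in D(\phi_\gamma),\\
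\bigl(\sqrt{(\gamma+2)/(\gamma+1)},\,0\bigr)&\text{if }F\in D(\psi_\gamma).
\end{cases}
\]
The direct half of the characterization comes first.

\begin{theorem}\label{direct}
Let $F\in\Gamma$. Then, as $n\to\infty$,
\begin{itemize}
\item[(i)] $(T_n(1),T_n(2),T_n(3),T_n(4))\to(c,d,0,y_0)$ almost surely;
\item[(ii)] $(T_n(5),T_n(6),T_n(7))\to(d,0,0)$ in probability;
\item[(iii)] $T_n(8)\to0$ almost surely if $F\in D(\Lambda)$ or $F\in D(\phi_\gamma)$, and $T_n(9)\to0$ almost surely if $F\in D(\psi_\gamma)$.
\end{itemize}
\end{theorem}

\begin{remark}
The statements in \cite{lo} contain misprints, which we have resolved as the proofs there require. With $G_n$ the empirical $df$ of the $Y_i$, our $T_n(2,k,\ell)$ and $A_n(1,k,\ell)$ equal the integrals
\[
\frac nk\int_{x_n}^{z_n}(1-G_n(t))\,dt
\quad\text{and}\quad
\frac nk\int_{x_n}^{z_n}\!\int_y^{z_n}(1-G_n(t))\,dt\,dy
\]
used in those proofs. The statistics $T_n(3)$ and $T_n(4)$ are missing from the list in \cite{lo}; we take them from its steps (S4) and (S5) and from \cite{lo2}. The Weibull value of $c$ is that of \cite[Theorem 3(iv)]{lo}; its reciprocal is printed in \cite[Theorem 2]{lo}.
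\end{remark}

Here is the converse.

\begin{theorem}\label{converse}
Suppose that $(T_n(1),T_n(2))\to(c,d)$ in probability, where $1\le c<\sqrt2$ and $0\le d<\infty$. Then $F\in\Gamma$. More precisely,
\begin{itemize}
\item[(i)] if $c=1$ and $d=0$, then $F\in D(\Lambda)$;
\item[(ii)] if $c=1$ and $d>0$, then $F\in D(\phi_{1/d})$;
\item[(iii)] if $c>1$, then $d=0$ and $F\in D(\psi_\gamma)$ with $\gamma=-2+c^2/(c^2-1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Both theorems are stated in \cite{lo} for $\beta>1/2$. The converse there assumes in addition the convergence of $T_n(3),\dots,T_n(7)$ and of one of $T_n(8)$ and $T_n(9)$, so it is contained in Theorem \ref{converse}. The boundary value $c=1$ in its part (iv), for which the formula gives $\gamma=\infty$, is the Gumbel case.
\end{remark}

\section{Proofs of the theorems}\label{sec4}

The function $Q(u)=G^{-1}(1-u)$, $0<u<1$, is nonincreasing and right-continuous. Let $\mu$ be the measure on $(0,1)$ with $\mu((v,u])=Q(v)-Q(u)$. Define
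\[
L(v,u)=\int_{(v,u]}s\,\mu(ds),\qquad L(u)=L(0,u),\qquad R(u)=\frac{L(u)}u,
\]
with $L(v,u)=0$ if $u\le v$. By Fubini's theorem, $R$ is the mean excess function in quantile form:
\begin{equation}\label{mean}
R(u)=\int_0^1\bigl(Q(su)-Q(u)\bigr)\,ds .
\end{equation}
When $L$ is finite, integrating $t^{-1}dL(t)$ by parts gives
\begin{equation}\label{parts}
Q(v)-Q(u)=R(u)-R(v)+\int_v^uR(t)\,\frac{dt}t .
\end{equation}
When $0<L(v,u)<\infty$, we put
\[
\rho(v,u)=\frac{u}{L(v,u)^2}\int_v^uL(v,t)^2\,\frac{dt}{t^2}
=\int_0^1\Bigl(\frac{L(v,su)}{L(v,u)}\Bigr)^2\frac{ds}{s^2}.
\]
For $v=0$ this is Karamata's ratio for the function $R^2$:
\begin{equation}\label{kar}
\rho(0,u)=\frac1{uR(u)^2}\int_0^uR(t)^2\,dt .
\end{equation}
Since $\min(s,s')=ss'\int_{\max(s,s')}^\infty t^{-2}dt$, we have
\begin{equation}\label{second}
\begin{split}
\iint_{(v,u]^2}\min(s,s')\,\mu(ds)\,\mu(ds')
&=\int_0^\infty L(v,\min(t,u))^2\,\frac{dt}{t^2}\\
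&=L(v,u)^2\,\frac{1+\rho(v,u)}u .
\end{split}
\end{equation}
Now $t\mapsto L(v,\min(t,u))/L(v,u)$ is the $df$ of the measure $s\,\mu(ds)$ conditioned on $(v,u]$. It can only decrease when $v$ or $u$ moves to the right. The second equality in \eqref{second} therefore shows that
\begin{equation}\label{mono}
\frac{1+\rho(v,u)}u\quad\text{is nonincreasing in $v$ and in $u$.}
\end{equation}

We may assume that $Y_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Then $\Delta_j=\mu((U_{j,n},U_{j+1,n}])$. Put $u_n=U_{k+1,n}$ and $v_n=U_{\ell+1,n}$, so that $x_n=Q(u_n)$ and $z_n=Q(v_n)$. Let
\[
\eta_n=\max\bigl\{|\log(ns/j)|:\ \ell<j\le k,\ U_{j,n}\le s\le U_{j+1,n}\bigr\},
\]
and write $a\approx b$ for $e^{-6\eta_n}b\le a\le e^{6\eta_n}b$. Both theorems rest on the following statement, which holds for every $F$.

\medskip
\noindent\textbf{(S1)} \emph{We have $\eta_n\to0$ almost surely. At every outcome,}
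\[
u_n\approx\frac kn,\qquad v_n\approx\frac{\ell+1}n,\qquad
T_n(2)\approx\frac{L(v_n,u_n)}{u_n},\qquad
\frac2{T_n(1)^2}\approx1+\rho(v_n,u_n),
\]
\emph{the last relation provided that $L(v_n,u_n)>0$, that is, $T_n(1)>0$.}

\medskip
\noindent\textbf{Proof of (S1).} The event $U_{j,n}\le t$ says that a binomial $(n,t)$ variable is at least $j$. So Chernoff's bound gives $\mathbb P(|nU_{j,n}/j-1|>\varepsilon)\le2e^{-\kappa j}$, where $\kappa>0$ depends only on $\varepsilon$. The sum of these bounds over $j>[n^\beta]$ and over $n$ is finite, and $\eta_n\to0$ by the Borel--Cantelli lemma.

The first two relations are immediate. For $\ell<j\le k$ and $s\in(U_{j,n},U_{j+1,n}]$, the numbers $j/k$ and $s/u_n$ agree within a factor $e^{2\eta_n}$. Integrate against $\mu$ and $\mu\otimes\mu$. Within the same factor, $T_n(2)$ equals $L(v_n,u_n)/u_n$ and, by \eqref{second}, $2A_n(1,k,\ell)$ equals $(L(v_n,u_n)/u_n)^2(1+\rho(v_n,u_n))$. The last relation follows by division. \qed

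\subsection{Proof of Theorem \ref{direct}}

Put $p=1+1/\gamma$ in the Weibull case and $p=1$ otherwise, so that $c^2=2-1/p$. By Lemma \ref{domain} of Section \ref{sec6}, $L$ is regularly varying at zero with index $p$, and $R(u)\to d$. The Facts quoted below are also in Section \ref{sec6}.

\medskip
\noindent\textbf{Part (i).} By (S1), almost surely $u_n\sim n^{\alpha-1}$ and $v_n\sim n^{\beta-1}$, and hence $L(v_n)=o(L(u_n))$. Lemma \ref{key} gives $\rho(v_n,u_n)\to1/(2p-1)$. Using (S1) again,
\[
T_n(2)\sim R(u_n)\to d,\qquad T_n(1)^2\to2-1/p=c^2 .
\]
Since $R$ has index $p-1\ge0$, formula \eqref{parts} and Fact 1 give $z_n-x_n=O(n^\varepsilon R(u_n))$ for every $\varepsilon>0$. Thus $T_n(3)\to0$. Finally, $T_n(4)\to y_0$ almost surely for any $F$.

\medskip
\noindent\textbf{Part (ii).} Given $v_n$, the excesses $Z_i=Y_{n-i+1,n}-z_n$, $1\le i\le\ell$, form an ordered sample from the law of $Q(v_nU)-Q(v_n)$, with $U$ uniform on $(0,1)$. By \eqref{mean}, \eqref{second} and Fubini's theorem, this law has mean $R(v_n)$ and second moment $(1+\rho(0,v_n))R(v_n)^2$. The factor $1+\rho(0,v_n)$ has a finite limit by \eqref{kar} and Fact 2. The inequalities of Chebyshev and Markov yield
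\[
\frac1\ell\sum_iZ_i=R(v_n)(1+o_{\mathbb P}(1)),\qquad
\frac1\ell\sum_iZ_i^2=O_{\mathbb P}(R(v_n)^2).
\]
As $Z_i=\Delta_i+\dots+\Delta_\ell$, we have
\[
T_n(5)=\frac1\ell\sum_iZ_i-\frac{\Delta_1}\ell,\qquad
\Delta_1^2\le\sum_iZ_i^2,\qquad
2A_n(1,\ell,1)\le\frac1\ell\sum_iZ_i^2 .
\]
Hence $T_n(5)=R(v_n)(1+o_{\mathbb P}(1))\to d$, and $A_n(1,\ell,1)=O_{\mathbb P}(R(v_n)^2)$. For each $\lambda>1$ we eventually have $u_n\ge\lambda v_n$, so by \eqref{incr} below,
\[
\liminf_n\frac{z_n-x_n}{R(v_n)}\ge p\int_1^\lambda t^{p-2}dt\ge\log\lambda\quad\text{almost surely}.
\]
Thus $R(v_n)=o(z_n-x_n)$, and $T_n(6)$ and $T_n(7)$ tend to $0$ in probability.

\medskip
\noindent\textbf{Part (iii).} If $p=1$, then $R$ is slowly varying. Since $z_n-x_n\ge T_n(2)$, almost surely $T_n(8)=O(n^{-\nu}/R(u_n))\to0$. If $p>1$, let $v\to0$ in \eqref{parts}. By Fact 2, $y_0-Q(u)\sim pR(u)/(p-1)$, so almost surely $T_n(9)\sim R(v_n)/R(u_n)\to0$. \qed

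\subsection{Proof of Theorem \ref{converse}}

The variable
\[
\zeta_n=\eta_n+|T_n(1)-c|+|T_n(2)-d|
\]
tends to $0$ in probability. We can therefore choose one outcome $\omega_n$ for each $n$ in such a way that $\zeta_n(\omega_n)\to0$. Evaluate $u_n$ and $v_n$ at $\omega_n$, and put $p=1/(2-c^2)\ge1$. By (S1), these two numerical sequences satisfy
\[
u_n\sim n^{\alpha-1},\quad v_n\sim n^{\beta-1},\quad
\frac{L(v_n,u_n)}{u_n}\to d,\quad
\rho(v_n,u_n)\to\frac2{c^2}-1=\frac1{2p-1}.
\]
By Lemma \ref{key}, $L$ is regularly varying at zero with index $p$. Hence $L(v_n)=o(L(u_n))$ and $R(u_n)\to d$. Since $L$ is monotone and $u_{n+1}\sim u_n$, it follows that $R(u)\to d$ as $u\to0$.

If $c=1$, then $p=1$ and Lemma \ref{domain} gives $F\in D(H_d)$. If $c>1$, then $R$ has positive index, so $d=0$. Lemma \ref{domain} then gives $F\in D(H_{1-p})=D(\psi_\gamma)$, where $\gamma=1/(p-1)=-2+c^2/(c^2-1)$. \qed

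\section{Concluding comments}\label{sec5}

\subsection{The number of statistics}
Neither of the two statistics can simply be dropped. For $Q(u)=\log^2u$, the function $R(u)=2+2\log(1/u)$ is slowly varying and unbounded, so $T_n(1)\to1$ although $F\notin\Gamma$. On the other hand, $T_n(2)\to0$ for every $F$ with bounded support.

If artificial statistics are admitted, the pair can be coded into one. Put
\[
S_{2n}=T_n(2)-T_n(1)+1,\qquad S_{2n+1}=S_{2n}+\min(T_n(1)-1,T_n(2)).
\]
Then $S_m\to s$ if and only if $T_n(1)\to1+\max(-s,0)$ and $T_n(2)\to\max(s,0)$. So $F\in\Gamma$ if and only if $S_m$ converges in probability to a point of $(1-\sqrt2,\infty)$.

\subsection{Origin of the ingredients}
The statistics are Lo's, and so is the plan of comparing them with truncated population moments. The convergence $\eta_n\to0$ is a simple case of the ratio limit theorems of Wellner \cite{wellner}. For $v=0$, identity \eqref{second} says that the residual variance is the average of the squared mean residual life. This is a known formula of reliability theory; see Hall and Wellner \cite{hw} and, for the quantile form, Nair and Sankaran \cite{ns}.

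Lemma \ref{domain} is classical in substance \cite{dehaan,deh}. Without truncation, Lemma \ref{key} is a quantile version of the moment criteria of de Haan \cite{dehaan} and of Balkema and de Haan \cite{bdh}. Deducing a power bound from a bounded Karamata ratio is a standard device \cite[Section 2.6]{bgt}. What we add is that \eqref{mono} makes this device work for truncated ratios known only along a sequence, with no moment assumption.

\section{Technical lemmas}\label{sec6}

A measurable function $f$, positive and finite near $0$, is regularly varying at zero with index $\sigma$ if $f(su)/f(u)\to s^\sigma$ as $u\to0$, for every $s>0$. We then write $f\in RV_\sigma$. Put $h_\xi(s)=\int_s^1t^{-\xi-1}dt$. For a nonincreasing function $f$ and a positive function $a$, we write $f\in E_\xi(a)$ if
\[
\frac{f(su)-f(u)}{a(u)}\to h_\xi(s)\quad\text{as $u\to0$, for every $s>0$.}
\]
We use three textbook facts.

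\medskip
\noindent\textbf{Fact 1} (uniform convergence and Potter's bounds \cite[Theorems 1.5.2 and 1.5.6]{bgt}). If $f\in RV_\sigma$, the convergence of $f(su)/f(u)$ is locally uniform in $s>0$. For each $\varepsilon>0$ and all small $u$, we have $\frac12s^{\sigma+\varepsilon}\le f(su)/f(u)\le2s^{\sigma-\varepsilon}$ for $0<s\le1$.

\medskip
\noindent\textbf{Fact 2} (Karamata's theorem \cite[Theorems 1.5.11 and 1.6.1]{bgt}). Let $\sigma>0$. A positive measurable function $f$ belongs to $RV_{\sigma-1}$ if and only if it is integrable at zero and $\int_0^uf(t)\,dt\sim uf(u)/\sigma$.

\medskip
\noindent\textbf{Fact 3} (\cite[Theorem 1.1.6, Lemma 1.2.9, Theorems B.2.1 and B.2.18]{dhf}). Let $q(u)=F^{-1}(1-u)=e^{Q(u)}$. Then $F\in D(H_\xi)$ if and only if $q\in E_\xi(a)$ for some $a$, and in that case $a(u)/q(u)\to\max(\xi,0)$. If any function $f$ belongs to $E_\xi(a)$ with $\xi\le0$, then $a\in RV_{-\xi}$, and $f(su)-f(u)\le Cs^{-1/2}a(u)$ for a constant $C$, all $0<s\le1$ and all small $u$.

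\begin{lemma}\label{domain}
Let $\xi\in\mathbb R$, $p=1-\min(\xi,0)$ and $d=\max(\xi,0)$. Then $F\in D(H_\xi)$ if and only if $L\in RV_p$ and $R(u)\to d$ as $u\to0$. In that case,
\begin{equation}\label{incr}
\frac{Q(su)-Q(u)}{R(u)}\to p\int_s^1t^{p-2}dt\qquad(s>0).
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be a positive function with $b(u)\to d$. Since $Q(su)-Q(u)=\log(q(su)/q(u))$,
\begin{equation}\label{logs}
q\in E_\xi(bq)\iff Q\in E_{1-p}(b).
\end{equation}
Indeed, for $d=0$ this follows from $\log(1+x)\sim x$, and for $d>0$ both sides say that $q(su)/q(u)\to s^{-d}$.

If $F\in D(H_\xi)$, Fact 3 and \eqref{logs} give $Q\in E_{1-p}(b)$ with $b=a/q\to d$ and $b\in RV_{p-1}$. Dominated convergence in \eqref{mean} gives $R\sim b/p$. Hence $L\in RV_p$ and $R\to d/p=d$.

Conversely, suppose that $L\in RV_p$ and $R\to d$. By \eqref{parts} and Fact 1, the left side of \eqref{incr} tends to $1-s^{p-1}+\int_s^1t^{p-2}dt$, which is the right side. Thus $Q\in E_{1-p}(b)$ with $b=pR\to d$. By \eqref{logs} and Fact 3, $F\in D(H_\xi)$.
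\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{key}
Let $0<v_n<u_n<1$ be numbers with $u_n\to0$, $u_{n+1}/u_n\to1$ and $v_n/u_n\to0$. Let $p>1/2$ and $r=1/(2p-1)$. The following are equivalent:
\begin{itemize}
\item[(a)] $L(v_n,u_n)>0$ for large $n$, and $\rho(v_n,u_n)\to r$;
\item[(b)] $L\in RV_p$.
\end{itemize}
\end{lemma}

\begin{proof}
For small $t>0$, let $n(t)$ be the first index $n$ with $u_n\le t$. Then $u_{n(t)}\le t<u_{n(t)-1}$, and both bounds are equivalent to $t$ as $t\to0$.

\medskip
\noindent\textbf{Step 1.} We show that each of (a) and (b) gives constants $\theta>1/2$ and $K$ such that, for small $u$,
\begin{equation}\label{power}
0<L(u)<\infty\qquad\text{and}\qquad L(su)\le Ks^\theta L(u)\quad(0<s\le1).
\end{equation}
Under (b), this is Fact 1. Assume (a). Choose $C>r$, then $\theta$ with $1<2\theta<1+1/C$, and then $0<\delta<1/2$ so small that $C(2\delta)^{1+1/C}\le\delta^{2\theta}/4$. For small $u$, put
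\[
v=\delta^2u,\qquad V(t)=\int_v^tL(v,s)^2\,\frac{ds}{s^2}\quad(v\le t\le u).
\]
Let $v<t\le u$ and $n=n(t)$. As $u$ is small, $v_n\le\delta^2t\le v$. If $L(v,t)>0$, then \eqref{mono} gives
\[
1+\rho(v,t)\le\frac t{u_n}\bigl(1+\rho(v_n,u_n)\bigr)\le1+C .
\]
This means that $V(t)\le CL(v,t)^2/t$, an inequality which also holds when $L(v,t)=0$. The right side equals $CtV'(t)$ almost everywhere, so the absolutely continuous function $t^{-1/C}V(t)$ is nondecreasing on $[v,u]$. Consequently
\[
\frac{L(v,\delta u)^2}{2\delta u}\le V(2\delta u)\le(2\delta)^{1/C}V(u)\le C(2\delta)^{1/C}\,\frac{L(v,u)^2}u .
\]
By the choice of $\delta$, we get $L(v,\delta u)\le\frac12\delta^\theta L(v,u)$. Since $L(v,u)=L(v,\delta u)+L(\delta u,u)$, it follows that
\[
L(\delta^2u,\delta u)\le\delta^\theta L(\delta u,u)\qquad\text{for all small }u .
\]
Apply this at $u,\delta u,\delta^2u,\dots$ and sum. We find that $L(u)<\infty$ and $L(\delta u)\le\delta^\theta L(u)$. As $L$ is nondecreasing, and positive by (a), this proves \eqref{power} with $K=\delta^{-\theta}$.

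\medskip
\noindent\textbf{Step 2.} We may now assume \eqref{power}. Put $g_n(s)=L(su_n)/L(u_n)$ and $e_n=L(v_n)/L(u_n)$, so that $e_n\to0$. For $0<s\le1$, the ratio
\[
\frac{L(v_n,su_n)}{L(v_n,u_n)}=\frac{\max(g_n(s)-e_n,0)}{1-e_n}
\]
lies between $g_n(s)-e_n$ and $g_n(s)$. Since $2\theta>1$, dominated convergence gives
\[
0\le\rho(0,u_n)-\rho(v_n,u_n)\le\int_0^1\min\bigl(2e_n,K^2s^{2\theta}\bigr)\frac{ds}{s^2}\longrightarrow0 .
\]
Thus (a) is equivalent to $\rho(0,u_n)\to r$. By \eqref{mono}, applied to $u_{n(u)}\le u<u_{n(u)-1}$, this is equivalent to $\rho(0,u)\to r$ as $u\to0$. By \eqref{kar} and Fact 2, the last relation holds if and only if $R^2\in RV_{2p-2}$, which is (b).
\end{proof}

\end{document}
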